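# Loss-Proportional Noise Irons Out Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landscape results for phase retrieval usually show that all saddle points are strict. We ask whether noise injection can remove the saddle points altogether without moving the solution.

We show that it can, if the variance of the noise is proportional to the current loss. The mean update then vanishes only at the two solutions and at the origin, where symmetry forces a zero, and it satisfies a global inequality of Polyak-Łojasiewicz type. For $n$ real Gaussian measurements in dimension $d$, we determine the window of noise levels that achieve this and prove that it opens at the sharp threshold $n=d\log d$. With extra noise on badly underfitted samples, $n=O(d)$ measurements suffice for all signals at once. In both cases, SGD with a constant stepsize converges linearly to an exact solution from every initial point.

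## 1. Introduction

Mishchenko and Stich [16] analyze SGD with Gaussian noise injection and prove convergence to a neighborhood of the solution. They point out that a fixed noise level may be too weak to help or strong enough to shift the solution. Their one reported experiment is on phase retrieval. There, zero loss is reached by an adaptive method, Nomad, whose default noise variance carries the factor $f(x_k)-f_*$. Their theorem does not cover this method or this loss.

This suggests a question. *Can noise proportional to the loss remove all local minima and saddle points of phase retrieval that symmetry does not force, while keeping the exact solution? How many measurements does this take?*

For a unit signal $x_*$ and noise variance $\frac{\tau}{3d}\frac{f(x)}{f(0)}$, we prove the following.

- If $n\sim\rho\,d\log d$, the answer is yes for $1+2/\rho<\tau<3$, and no for $\tau<1+2/\rho$ or $\tau>3$. The threshold is therefore $\rho=1$. No other fixed continuous dependence on the loss lowers it (Theorem 6).
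- If the noise may also depend on the residual of the sampled measurement, then $n=O(d)$ suffices for $1<\tau<3$, uniformly over $x_*$ (Theorem 7).
- In both positive cases, the mean update is a positive multiple of the gradient of an explicit function $V\ge0$ that vanishes only at $\pm x_*$. It satisfies $\|\nabla V(x)\|^2\ge\mu\|x\|^2V(x)$ on all of $\mathbb R^d$, with $\mu$ independent of $d$ (Theorem 4). As a consequence, SGD converges linearly with no error floor (Theorem 5).

**Related Work.** Sun, Qu and Wright [19] showed that the quartic loss has no spurious local minima when $n\gtrsim d\log^3d$. This was improved to $n\gtrsim d\log d$ in [6, 15], and modified losses reach $n\gtrsim d$ [5, 13]. All of these results allow strict saddles, for a topological reason. By Clark's theorem [10], an even, coercive $C^1$ function on $\mathbb R^d$ with a strict local maximum at the origin has at least $d$ pairs of nonzero critical points. The quartic loss is such a function. We reduce the number of pairs to one, at the optimal order of sample size. We know of no earlier loss in $d$ variables for which this has been shown. Convex formulations avoid saddles by lifting to matrices [7] or by using an anchor vector [11].

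Global convergence is known for randomly initialized gradient descent with $n\gtrsim d\log^{13}d$ [9], and for online SGD on a nonsmooth loss from any initial point [20]. Theorem 5 concerns a fixed sample, which can have size $O(d)$.

Several ingredients come from earlier work. Noise injection is known to act as a regularizer [17], and Gaussian smoothing was used to simplify tensor PCA in [3]. Penalties whose weight scales with the residual appear in multiplicative regularization [21] and the square-root lasso [4]. Obtaining exactly three solutions by placing a parameter between two eigenvalues is classical for semilinear equations [1]. Our one-sided assumptions, and the use of the part of $x_*$ orthogonal to $x$, follow McRae [15]. His arguments need second-order criticality, while ours use only first derivatives. The effect of the largest measurements when $n=o(d\log d)$ was studied in [14], and our extra noise imitates truncation [8].

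## 2. Problem and assumptions

Let $a_1,\dots,a_n\in\mathbb R^d$ be the rows of $\mathbf A$, and let $b_i=a_i^\top x_*$. Only $a_i$ and $b_i^2$ are observed. We normalize $\|x_*\|=1$, write $\mathbb E_n$ for the average over $i$, and put $t_i=a_i^\top x$ and $r_i=t_i^2-b_i^2$. The problem is

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_n[f(x;i)],\qquad f(x;i)=\tfrac14r_i^2 .$$

**Algorithm 1** SGD with state-dependent noise injection

> **Input:** $x_0\in\mathbb R^d$, stepsize $\gamma>0$, noise rule $\zeta_1(\cdot),\dots,\zeta_n(\cdot)$
> **for** $k=0,1,2,\dots$ **do**
> &emsp; Draw $\xi_k$ uniformly from $\{1,\dots,n\}$ and $u_k\sim\mathcal N(0,\mathbf I)$
> &emsp; $x_{k+1}=x_k-\gamma\nabla f(x_k+\zeta_{\xi_k}(x_k)u_k;\xi_k)$
> **end for**

The *drift* of the algorithm is $v(x)=\mathbb E_n\mathbb E_u[\nabla f(x+\zeta_i(x)u;i)]$. By symmetry, $v(0)=0$ for every noise rule.

**Definition 1** *A noise rule* irons out *the problem if the zeros of $v$ are exactly $0$, $x_*$ and $-x_*$, and the Jacobian of $v$ at $0$ has a negative eigenvalue.*

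The second condition says that the origin is not a trap.

Our rule has two parameters, $\tau>0$ and $K\in[1,\infty]$. Let

$$\psi(r)=\max(r,-K),\qquad h(r)=2\int_0^r\psi=r\psi(r)+K(-r-K)_+,\qquad F(x)=\tfrac14\mathbb E_n[h(r_i)].$$

Terms containing $(\,\cdot-K)_+$ are read as zero when $K=\infty$. We set

$$\zeta_i(x)^2=\frac{\nu(x)}{3d}+\frac{(-r_i-K)_+}{3\|a_i\|^2},\qquad \nu(x)=\tau\frac{F(x)}{F(0)}. \tag{1}$$

For $K=\infty$ we have $F=f$, and (1) is the default noise of Nomad with its other factors frozen. For $K<\infty$, a sample receives extra noise when its prediction is more than $K$ too low.

The assumptions involve a tolerance $\epsilon\in(0,\frac1{10}]$, a number $\Lambda\ge1$, and the matrices

$$\mathbf M=\tfrac1d\mathbb E_n[\|a_i\|^2a_ia_i^\top],\qquad \mathbf Y=\mathbb E_n[\min(b_i^2,K)\,a_ia_i^\top].$$

**Assumption 1** *We have $\|\mathbf M-\mathbf I\|\le\epsilon$, and $\big|\|a_i\|^2/d-1\big|\le\epsilon$ for every $i$.*

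**Assumption 2** *For all $y,z\in\mathbb R^d$,*

$$\mathbb E_n\big[\mathbf 1_{b_i^2\le K}(a_i^\top y)^2(a_i^\top z)^2\big]\ge(1-\epsilon)\big(\|y\|^2\|z\|^2+2\langle y,z\rangle^2\big).$$

**Assumption 3** *We have $\mathbf Y\preceq(\Lambda+\epsilon)\mathbf I+(3-\Lambda)x_*x_*^\top$ and $\mathbb E_n[K(b_i^2-K)_+]\le\epsilon$.*

These conditions are deterministic. We verify them for Gaussian data in Appendix D.

## 3. General theory for loss-proportional noise

The noise level depends on $x$, so $v$ is not the gradient of a Gaussian convolution of $f$. It still has a potential.

**Lemma 2** *Under rule (1),*

$$v(x)=\nabla F(x)+\nu(x)\mathbf Mx=\mathbf Q(x)x,\qquad \mathbf Q(x)=\mathbb E_n[\psi(r_i)a_ia_i^\top]+\nu(x)\mathbf M. \tag{2}$$

*With $\lambda=\tau/F(0)$, the function*

$$V(x)=F(x)\,e^{\lambda x^\top\mathbf Mx/2}$$

*satisfies $\nabla V(x)=e^{\lambda x^\top\mathbf Mx/2}v(x)$. The Jacobian of $v$ at $0$ is $\mathbf H=\tau\mathbf M-\mathbf Y$.*

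**Proof** Put $\sigma_i=\zeta_i(x)\|a_i\|$. Then $a_i^\top(x+\zeta_iu)=t_i+\sigma_iZ$ with $Z\sim\mathcal N(0,1)$, and

$$\nabla f(x+\zeta_iu;i)=\big((t_i+\sigma_iZ)^2-b_i^2\big)(t_i+\sigma_iZ)\,a_i. \tag{3}$$

The mean of (3) is $(r_i+3\sigma_i^2)t_ia_i$, and $r_i+3\sigma_i^2=\psi(r_i)+\nu\|a_i\|^2/d$. Since $\nabla F=\mathbb E_n[\psi(r_i)t_ia_i]$, this gives (2). The formula for $\nabla V$ is the product rule. Finally, $\mathbf Q$ is continuous and $\mathbf Q(0)=\mathbf H$. ■

The same computation shows why constant noise $\zeta>0$ cannot work: it gives $v(x_*)=3d\zeta^2\mathbf Mx_*\neq0$.

The main theorem reduces to an inequality in two variables. In its proof, $q$ is $\|x\|^2$, while $p$ and $s$ are the squared cosine and squared sine of the angle between $x$ and $x_*$.

**Lemma 3** *Let $q\ge0$, $s\in[0,1]$, $p=1-s$ and $W=3(1-q)^2+4qs$. If $\tau\in[1,3]$, $\eta\in(0,1]$ and $q+p\ge\eta$, then*

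$$G_\tau\overset{\rm def}{=}W\Big(1+\frac\tau3(q-p)\Big)-s(\tau p+3s-q)\ \ge\ \frac{(3-\tau)\eta^2}{144}(1+q)W .$$

We prove this in Appendix A.

**Theorem 4** *For every $\delta\in(0,1]$ there are $\epsilon,\mu>0$, depending only on $\delta$, with the following property. If Assumptions 1, 2 and 3 hold and $\Lambda+\delta\le\tau\le3-\delta$, then for all $x\in\mathbb R^d$,*

$$\|v(x)\|^2\ge\mu\|x\|^2F(x),\qquad F(x)\ge\tfrac18\min_\pm\|x\pm x_*\|^2. \tag{4}$$

*Moreover, $\mathbf H$ has one eigenvalue at most $-\delta/2$, and its other eigenvalues are at least $\delta/2$. In particular, rule (1) irons out the problem, and $\|\nabla V(x)\|^2\ge\mu\|x\|^2V(x)$.*

The proof is in Appendix B. The restriction on $\tau$ can be read off at the origin: the noise must stabilize every direction except that of the signal. The theorem says that this local requirement already excludes spurious zeros everywhere. Along the flow $\dot x=-v(x)$, it gives $\frac{d}{dt}\log V\le-\mu\|x\|^2$.

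## 4. Convergence of SGD with loss-proportional noise

Rule (1) injects noise at the origin and none at the solutions. The first fact lets the iterates leave the one remaining saddle, and the second removes the error floor.

**Theorem 5** *Let the hypotheses of Theorem 4 hold. There is $C=C(\delta)$ such that the following is true for every $x_0\in\mathbb R^d$ and $\alpha\in(0,1)$. Put $N=(2d(1+\|x_0\|)/\alpha)^C$ and take any $\gamma\le1/N$. Then, with probability at least $1-\alpha$, Algorithm 1 with rule (1) satisfies*

$$f(x_k)\le N\Big(1-\frac{\gamma^{3/2}}{N}\Big)^k\qquad\text{for all }k\ge0 .$$

The proof is in Appendix C. Since $F\le f$, the bound and (4) show that the distance to $\{\pm x_*\}$ also decays linearly. The stepsize does not depend on the target accuracy. The theorem includes $x_0=0$, from which SGD without noise never moves. We have not optimized the polynomial $N$.

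## 5. Gaussian measurements

In this section the $a_i$ are independent $\mathcal N(0,\mathbf I)$ vectors. The proofs are in Appendices D and E.

### 5.1. A sharp threshold for noise that depends only on the loss

Call $\phi:[0,\infty)\to[0,\infty)$ a *profile* if it is continuous and vanishes exactly at $0$. Consider the rules

$$\zeta_i(x)^2=\frac1{3d}\,\phi\Big(\frac{f(x)}{f(0)}\Big),\qquad \tau=\phi(1). \tag{5}$$

The linear profile $\phi(u)=\tau u$ gives (1) with $K=\infty$.

**Theorem 6** *Let $d\to\infty$ with $n\ge d$ and $n/(d\log d)\to\rho\in[0,\infty)$, and let $x_*$ be deterministic. Each of the following holds with probability tending to one, where $2/0=\infty$.*

1. *If $1+2/\rho<\tau<3$, the linear profile satisfies the hypotheses of Theorem 4 for some $\delta=\delta(\rho,\tau)$. It therefore irons out the problem.*
2. *If $\phi$ is any fixed profile with $\tau<1+2/\rho$ or $\tau>3$, then (5) does not iron out the problem.*
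3. *If $0<\rho<1$, the linear profiles fail simultaneously for all $\tau>0$.*

Thus the linear profile succeeds above $n=d\log d$, and every fixed profile fails below it. The obstruction comes from the largest measurements. They have $b_i^2\approx2\log n$ and give $\mathbf Y$ eigenvalues near $1+2/\rho$, which compete with the eigenvalue $3$ of the signal.

### 5.2. Linearly many measurements

A finite $K$ removes this obstruction.

**Theorem 7** *For every $\delta\in(0,1]$ there are constants $K_0$ and $C$ such that the following holds with probability at least $1-Ce^{-d/C}$ whenever $Cd\le n\le e^{d/C}$. For all unit vectors $x_*$, all $\tau\in[1+\delta,3-\delta]$ and all $K\in[K_0,4K_0]$, the hypotheses of Theorem 4 hold with $\Lambda=1$. Hence rule (1) irons out the problem and Theorem 5 applies.*

The order of $n$ is optimal, since for $n<d$ the loss vanishes on a whole line.

**Remark 8** *For a signal of arbitrary norm, $\tau$ and $K$ are measured in units of $\|x_*\|^2$. By Assumption 1, $\mathbb E_n[b_i^2]=(1+O(\epsilon))\|x_*\|^2$. So, with $\delta=\frac12$, one can take $\tau=2\,\mathbb E_n[b_i^2]$ and $K=2K_0\,\mathbb E_n[b_i^2]$. The noise needs no tuning to the instance and no annealing schedule.*

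## 6. Discussion and Conclusion

In phase retrieval, loss-proportional noise multiplies the loss by the exponential of a quadratic form. This preserves the zeros of the loss. In the right window it also removes every other nonzero critical point.

Our results concern real, noiseless measurements. We did not analyze the momentum and coordinatewise stepsizes of Nomad, and we ran no experiments. Like Nomad, rule (1) evaluates the full loss at each step. Theorem 6 leaves out the endpoints of the window and the case $\rho=1$. Its threshold concerns Definition 1, which is a different property from the absence of spurious local minima of $f$ itself.

## Appendix A. Proof of Lemma 3

Since $G_\tau$ is affine in $\tau$, we have $G_\tau=\frac{\tau-1}2G_3+\frac{3-\tau}2G_1$. Expanding gives

$$\begin{aligned}
G_3&=q\big[3(1-q)^2-7(1-q)s+4s^2+2s\big],\\
3G_1&=3p(1-q)^2(q+2)+s\big[3q^3+7q^2+(6-4q)p\big].
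\end{aligned}$$

We have $G_3\ge0$, because $2s\ge2s^2$ and $7^2<4\cdot3\cdot6$. Next, $4qp\le q^2+4p$ gives

$$3G_1\ge3p(1-q)^2(q+2)+s(3q^3+6q^2+2p).$$

If $p\ge\frac12$, then $6q^2+2p\ge q(1+q)$, so $3G_1\ge\frac14(1+q)W$.

If $p\le\frac12$, we use $s\ge\frac12$, $2(q^2+p)\ge(q+p)^2\ge\eta^2$ and $W\le3(1+q)^2$. These give

$$3G_1\ge\frac{3q^3+\eta^2}2\ge\frac{\eta^2}8(1+q)^3\ge\frac{\eta^2}{24}(1+q)W.$$

In both cases $G_1\ge\frac{\eta^2}{72}(1+q)W$, and the lemma follows. ■

## Appendix B. Proof of Theorem 4

In this proof $O(\cdot)$ hides absolute constants, and $\epsilon$ is small enough in terms of $\delta$.

**The origin.** Assumptions 2 and 3 give $3-3\epsilon\le x_*^\top\mathbf Yx_*\le3+\epsilon$. Since $4F(0)=x_*^\top\mathbf Yx_*+\mathbb E_n[K(b_i^2-K)_+]$, we get

$$3-3\epsilon\le4F(0)\le3+2\epsilon. \tag{6}$$

Also $x_*^\top\mathbf Hx_*\le\tau-3+6\epsilon\le-\delta/2$. For unit $y\perp x_*$, we have $y^\top\mathbf Hy\ge\tau-\Lambda-4\epsilon\ge\delta/2$. The min-max principle now gives the claim on the eigenvalues.

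**Preliminary estimates.** Both inequalities in (4) hold at $0$ and at $\pm x_*$, so fix any other $x$. Define

$$q=\|x\|^2,\quad\beta=\frac{\langle x,x_*\rangle}{q},\quad z=x_*-\beta x,\quad s=\|z\|^2,\quad p=1-s=\beta^2q .$$

Then $z\perp x$ and $\langle z,x_*\rangle=s$. The quantity $W$ of Lemma 3 equals

$$W=\|x-x_*\|^2\|x+x_*\|^2+2\langle x-x_*,x+x_*\rangle^2\ \ge\ \min_\pm\|x\pm x_*\|^2>0 .$$

Let $P=\mathbb E_n[r_i\psi(r_i)]$. Every summand is nonnegative, and $\psi(r_i)=r_i$ when $b_i^2\le K$. Applying Assumption 2 to $x-x_*$ and $x+x_*$ gives

$$P\ge(1-\epsilon)W. \tag{7}$$

The difference $4F-P=\mathbb E_n[K(-r_i-K)_+]$ is at most $P$. By Assumption 3 and $-r_i\le b_i^2$, it is also at most $\epsilon$, and hence at most $\sqrt{\epsilon P}$. Together with (6), this yields

$$P\le4F\le2P,\qquad \nu=O(P),\qquad \nu=\frac\tau3P+O(\epsilon P)+O(\sqrt{\epsilon P}). \tag{8}$$

The second inequality in (4) follows from (7) and (8). We will also use the pointwise bound

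$$\psi(r_i)\ge\mathbf 1_{b_i^2\le K}\,t_i^2-\min(b_i^2,K). \tag{9}$$

To prove the first inequality in (4), set $\eta=\delta/16$ and distinguish two cases.

**Case 1: $q+p\le\eta$.** Put $\bar\nu=(1-\epsilon)\nu$ and $\Lambda'=\Lambda+2\eta+\epsilon$. By (2), (9) and Assumptions 1 and 3,

$$\langle v,x\rangle\ge\nu\,x^\top\mathbf Mx-x^\top\mathbf Yx\ge q(\bar\nu-\Lambda').$$

Here $W=3-2q+3q^2-4qp\ge3-6\eta$. So (6), (7) and $4F\ge P$ give

$$\bar\nu\ge\tau-6\eta-O(\epsilon)\ge\Lambda'+\delta/4 .$$

Since $\Lambda'+\delta/4\le3$, it follows that $\bar\nu-\Lambda'\ge\delta\bar\nu/12$. We have $\nu\ge1$ and $\nu\ge F$, so $\nu\ge\sqrt F$. Therefore $\|v\|\ge\frac{\delta}{24}\sqrt{qF}$.

**Case 2: $q+p\ge\eta$.** We test $v$ against $w=(1-\beta^2)x-2\beta z$. This vector satisfies

$$\tfrac12(xw^\top+wx^\top)=xx^\top-x_*x_*^\top+zz^\top .$$

Hence $t_i(a_i^\top w)=r_i+(a_i^\top z)^2$, and (2) gives

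$$\langle v,w\rangle=P+\mathbb E_n[\psi(r_i)(a_i^\top z)^2]+\nu\,w^\top\mathbf Mx. \tag{10}$$

We have $s\le2W$, because $W\ge2s$ if $q\ge\frac12$ and $W\ge\frac34$ otherwise. Since $q-p=s-(1-q)$, it follows that

$$\langle w,x\rangle=q-p,\qquad q\|w\|^2=(q-p)^2+4ps\le16W\le48(1+q)^2. \tag{11}$$

For the second term of (10), we use (9), Assumptions 2 and 3, and $\Lambda\le\tau$:

$$\mathbb E_n[\psi(r_i)(a_i^\top z)^2]\ge(1-\epsilon)qs-s(\Lambda p+3s+\epsilon)\ge-s(\tau p+3s-q)-3\epsilon W .$$

For the third term, Assumption 1 and (11) give $w^\top\mathbf Mx=q-p+O(\epsilon)(1+q)$. We also have $|q-p|\le\min(1+q,4\sqrt W)$ and $W\le2P$. So (8) gives

$$\nu\,w^\top\mathbf Mx\ge\frac\tau3P(q-p)-O(\sqrt\epsilon)(1+q)P .$$

Substituting both estimates into (10), we obtain

$$\langle v,w\rangle\ge P\Big(1+\frac\tau3(q-p)\Big)-s(\tau p+3s-q)-O(\sqrt\epsilon)(1+q)P .$$

The factor $1+\frac\tau3(q-p)$ lies between $\frac\delta3(1+q)$ and $1+q$. By (7), we can write $P=(1-\epsilon)W+E$ with $E\ge0$. Lemma 3 then gives

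$$\langle v,w\rangle\ge(1+q)\Big[\Big(\frac{\delta\eta^2}{144}-\epsilon\Big)W+\frac\delta3E-O(\sqrt\epsilon)P\Big]\ge c_\delta P$$

for some $c_\delta>0$. Finally, by (11) and (8),

$$\|v\|^2\ge\frac{c_\delta^2P^2q}{16W}\ge\frac{c_\delta^2}{32}\,qP\ge\frac{c_\delta^2}{16}\,qF .$$

This proves (4). By (4), $v$ has no zeros other than $0$ and $\pm x_*$, and by (2) it vanishes at these points. The inequality for $V$ follows from Lemma 2, since the exponential factor is at least $1$. ■

## Appendix C. Proof of Theorem 5

We combine the potential with a term that measures escape from the origin, in the spirit of [18]. The letters $B,B_1,B_2$ denote quantities between $1$ and $(2d(1+\|x_0\|)/\alpha)^{C(\delta)}$ that do not depend on $\gamma$ or on the current iterate. The value of $B$ may change between occurrences, as may the constant $c=c(\delta)>0$.

Let $U=\log(1+V)$. By (6), $1\le\lambda\le5$. For $\|x\|\ge2$, (7) gives $F\ge1$, so $U(x)\ge\|x\|^2/4$. Set

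$$\ell=\frac{2U(x_0)+1}{\alpha},\qquad R=2+2\sqrt\ell .$$

Both are at most $B$, and $U\ge\ell$ outside the ball of radius $R$.

Fix $x$ in this ball. Let $g$ be the stochastic gradient (3), and let $\Delta$ denote the increment of a function from $x$ to $x-\gamma g$.

**Moments of $g$.** From (3), $\|g\|\le B(|r_i|+\sigma_i)(1+|Z|)^3$, and $|r_i|,\sigma_i\le B$. Since $K\ge1$, we have $\sigma_i^2\le\nu+r_i^2$. Since $-r_i\le b_i^2\le2d$, we have $r_i^2\le2d\,h(r_i)$, and so $f\le2dF$. Thus, for each fixed $j\ge2$,

$$\mathbb E\|g\|^j\le BF(x). \tag{12}$$

**Decrease of $U$.** We have $\nabla U=\theta v$ with $\theta=(F+e^{-\lambda x^\top\mathbf Mx/2})^{-1}$. The function $\theta$ is bounded on $\mathbb R^d$ by an absolute constant, because $F\ge1$ when $\|x\|\ge2$. As $\psi$ is $1$-Lipschitz, the Lipschitz constant of $\nabla U$ on any centered ball is bounded by a fixed polynomial in $d$ and the radius. Hence, for an absolute constant $j_0$,

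$$|\Delta U+\gamma\langle\nabla U,g\rangle|\le B\gamma^2\|g\|^2(1+\|g\|)^{j_0}. \tag{13}$$

Moreover, $\theta F=1-e^{-U}$ lies between $U/(1+U)$ and $U$. So $F\le BU$ and $\theta F\ge U/B$ at $x$. Now (4), (12) and (13) give

$$\mathbb E\,\Delta U\le U\Big(-\frac{\gamma\|x\|^2}{B_1}+B\gamma^2\Big). \tag{14}$$

**Escape from the origin.** Let $y$ be a unit eigenvector of $\mathbf H$ with eigenvalue $-\kappa\le-\delta/2$. Put $m=\langle y,x\rangle$ and $J=\sqrt{m^2+\gamma}$. As a function of $m$, it satisfies $J'=m/J$, $J''=\gamma/J^3$ and $|J'''|\le3/\gamma$.

Each $r_i$ differs by $t_i^2$ from its value at the origin, so $\|\mathbf Q(x)-\mathbf H\|\le B\|x\|^2$. Hence $|\langle y,v\rangle+\kappa m|\le B\|x\|^2$, and Taylor's formula gives

$$\mathbb E\,\Delta J\ge\frac{\gamma\kappa m^2}{J}+\frac{\gamma^3}{2J^3}\mathbb E\langle y,g\rangle^2-B\gamma\|x\|^2-B\gamma^2 .$$

A cubic polynomial in $Z$ with leading coefficient $\sigma_i^3$ has second moment at least $6\sigma_i^6$, by its Hermite expansion. Also $\sigma_i^2\ge\nu/6$ and $\mathbb E_n[(a_i^\top y)^2]\ge\frac12$. So $\mathbb E\langle y,g\rangle^2\ge c\nu^3$. There are three cases.

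- If $m^2\ge\gamma$, the first term is at least $c\gamma^{3/2}$.
- If $m^2\le\gamma$ and $\|x\|\le\frac12$, then $\nu\ge c$ by (7), and the second term is at least $c\gamma^{3/2}$.
- If $\|x\|\ge\frac12$, then $\gamma^{3/2}\le4\gamma\|x\|^2$.

In every case,

$$\mathbb E\,\Delta J\ge c\gamma^{3/2}-B_2\gamma\|x\|^2-B\gamma^2. \tag{15}$$

**The Lyapunov function.** Let $\eta=1/(B_1B_2(R+1))$, $\omega=1+e^{-\eta J}$ and $\mathcal L=U\omega$. Then $U\le\mathcal L\le2U$ everywhere, and $\eta J\le1$ on the ball. Since $|\Delta J|\le\gamma\|g\|$, Taylor's formula and (15) give

$$\mathbb E\,\Delta\omega\le-c\eta\gamma^{3/2}+\eta B_2\gamma\|x\|^2+B\gamma^2 .$$

Next, $|\Delta\omega|\le\gamma\|g\|$, and $\|\nabla U\|\le B\sqrt F$ by (12). With (12) and (13), these imply $\mathbb E|\Delta U\,\Delta\omega|\le B\gamma^2U$. Combining these bounds with (14), the terms in $\|x\|^2$ have a nonpositive sum, and

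$$\mathbb E\,\Delta\mathcal L=\omega\,\mathbb E\,\Delta U+U\,\mathbb E\,\Delta\omega+\mathbb E[\Delta U\,\Delta\omega]\le U\big(-c\eta\gamma^{3/2}+B\gamma^2\big).$$

If $C$ is large enough and $\gamma\le1/N$, the right side is at most $-\gamma^{3/2}\mathcal L/N$.

Let $\chi=1-\gamma^{3/2}/N$, and let $T$ be the first time that $\|x_k\|>R$. Then $\chi^{-(k\wedge T)}\mathcal L(x_{k\wedge T})$ is a nonnegative supermartingale with initial value at most $\alpha\ell$. By the maximal inequality, it stays below $\ell$ forever with probability at least $1-\alpha$. On this event $T=\infty$, because $\mathcal L\ge\ell$ outside the ball. Therefore $f(x_k)\le BU(x_k)\le B\ell\chi^k$ for all $k$. ■

## Appendix D. Proof of Theorem 7

The theorem follows from the next lemma, applied with the $\epsilon$ of Theorem 4.

**Lemma 9** *For each $\epsilon\in(0,\frac1{10}]$ there are $K_0\ge1$ and $C$ such that, if $Cd\le n\le e^{d/C}$, the following holds with probability at least $1-Ce^{-d/C}$ for all unit $x_*$. Assumptions 1 and 2 hold for every $K\in[K_0,\infty]$, and Assumption 3 holds with $\Lambda=1$ for every $K\in[K_0,4K_0]$.*

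**Proof** We start with a uniform estimate. Let $\Phi:\mathbb R^3\to\mathbb R$ be $L$-Lipschitz with $\Phi(0)=0$, and let $\vartheta>0$. Write $\Phi_i=\Phi(a_i^\top y_1,a_i^\top y_2,a_i^\top y_3)$. There is $C=C(L,\vartheta)$ such that, for $n\ge Cd$, with probability at least $1-Ce^{-n/C}$,

$$\Big|\sqrt{\mathbb E_n[\Phi_i^2]}-\sqrt{\mathbb E\,\Phi_1^2}\Big|\le\vartheta\qquad\text{for all unit }y_1,y_2,y_3. \tag{16}$$

Indeed, $\Phi_i^2$ has subexponential norm $O(L^2)$. For a fixed triple, Bernstein's inequality gives (16) with $\vartheta/2$, outside an event of probability $2e^{-c(L,\vartheta)n}$. The event $\|\mathbf A\|\le3\sqrt n$ has probability at least $1-e^{-n/2}$, and on it both square roots are $3L$-Lipschitz in the triple. A union bound over a net of size $e^{C'(L,\vartheta)d}$ proves (16).

We apply (16) to four functions, with $y_1=x_*$ and with $\vartheta$ small in terms of $\epsilon$.

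*Assumption 1.* The function $\Phi(u)=u_1$ gives $\|\mathbb E_n[a_ia_i^\top]-\mathbf I\|\le\epsilon/3$. Chi-squared tail bounds give $\max_i|\|a_i\|^2/d-1|\le\epsilon/3$ outside an event of probability $2ne^{-c(\epsilon)d}$. Together these imply $\|\mathbf M-\mathbf I\|\le\epsilon$.

*Assumption 2.* Take

$$\Phi(u)=\min\big(1,(2-|u_1|/T)_+\big)\min(|u_2|,T)\min(|u_3|,T).$$

For $K\ge4T^2$ we have $\Phi^2\le\mathbf 1_{u_1^2\le K}\,u_2^2u_3^2$, and $\Phi^2=u_2^2u_3^2$ on $[-T,T]^3$. By the Cauchy-Schwarz inequality, $\mathbb E\,\Phi_1^2\to1+2\langle y_2,y_3\rangle^2$ as $T\to\infty$, uniformly in the triple. Fix $T$ large. Assumption 2 then follows by homogeneity for all $K\ge4T^2$.

*The tail bound in Assumption 3.* Take $\Phi(u)=4\sqrt{K_0}\,(|u_1|-\sqrt{K_0}/2)_+$. Then $K(u_1^2-K)_+\le\Phi^2$ for $K\in[K_0,4K_0]$. Fix $K_0\ge\max(1,4T^2)$ so large that $\mathbb E\,\Phi_1^2\le\epsilon/4$.

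*The bound on $\mathbf Y$.* Take

$$\Phi(u)=\min(|u_1|,2\sqrt{K_0})\min(|u_2|,T')+2\sqrt{K_0}\,(|u_2|-T')_+ .$$

Then $\min(u_1^2,K)u_2^2\le\Phi^2$ for $K\le4K_0$. For $T'$ large, Minkowski's inequality gives $\sqrt{\mathbb E\,\Phi_1^2}\le\sqrt{1+2\langle x_*,y_2\rangle^2}+\vartheta$. Hence $y_2^\top\mathbf Yy_2\le1+2\langle x_*,y_2\rangle^2+\epsilon$ for all unit $y_2$. ■

## Appendix E. Proof of Theorem 6

Here $K=\infty$, so $\mathbf Y=\mathbb E_n[b_i^2a_ia_i^\top]$, and we set $\Lambda=1+2/\rho$. All asymptotic statements hold in probability. Note that $\log n\sim\log d$, and that the two largest values of $b_i^2$ are both $(2+o(1))\log n$.

**Lemma 10** *If $\rho>0$, then $\mathbf Y\preceq(\Lambda+o(1))\mathbf I+(3-\Lambda)x_*x_*^\top$, and the second largest eigenvalue satisfies $\lambda_2(\mathbf Y)\ge\Lambda-o(1)$. If $\rho=0$, then $\lambda_2(\mathbf Y)\to\infty$.*

**Proof** Write $a_i=b_ix_*+g_i$, where the $g_i$ are standard Gaussian in $x_*^\perp$ and independent of the $b_i$.

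For the upper bound, $x_*^\top\mathbf Yx_*=\mathbb E_n[b_i^4]\to3$. The off-diagonal block $\mathbb E_n[b_i^3g_i]$ has expected squared norm at most $15d/n\to0$. For the remaining block we use Gordon's bound [12, Proposition 10.1]: if $\mathbf D$ is fixed and $\mathbf G$ is a standard Gaussian matrix with at most $d$ columns, then $\mathbb E\|\mathbf D\mathbf G\|\le\|\mathbf D\|_F+\|\mathbf D\|\sqrt d$. Combined with Gaussian concentration, it shows that for weights $w_i\ge0$ independent of the $g_i$,

$$\big\|\mathbb E_n[w_ig_ig_i^\top]\big\|^{1/2}\le\sqrt{\mathbb E_n[w_i]}+(1+o(1))\sqrt{\tfrac dn\max_iw_i}.$$

Apply this to $w_i=\min(b_i^2,T)$ and to $w_i=(b_i^2-T)_+$, and add the resulting bounds:

$$\big\|\mathbb E_n[b_i^2g_ig_i^\top]\big\|\le1+\Big(\sqrt{\mathbb E(b_1^2-T)_+}+\sqrt{2/\rho}\Big)^2+o(1).$$

Letting $T\to\infty$ proves the upper bound.

For the lower bound, let $j$ and $l$ index the two largest $b_i^2$. These indices are independent of the $g_i$, so the Gram matrix of $a_j,a_l$ is $d(\mathbf I_2+o(1))$. The contribution of these two samples to $\mathbf Y$ therefore has two eigenvalues of size $(2+o(1))d\log n/n$, which tends to $2/\rho$. This settles the case $\rho=0$. If $\rho>0$, fix $\epsilon$ and apply Lemma 9. By Assumption 2 with $y=x_*$, the samples with $b_i^2\le K_0$ contribute at least $(1-\epsilon)\mathbf I$ to $\mathbf Y$. They do not include $j$ or $l$, so $\lambda_2(\mathbf Y)\ge1-\epsilon+2/\rho-o(1)$. ■

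**Proof of part 1.** Take $\delta=\min(\tau-\Lambda,3-\tau)$. Lemmas 9 and 10 give Assumptions 1, 2 and 3 with any fixed $\epsilon$. ■

**Proof of parts 2 and 3.** The computation in Lemma 2 gives $v=\nabla f+\phi(f/f(0))\mathbf Mx$, with Jacobian $\mathbf H=\tau\mathbf M-\mathbf Y$ at the origin. Suppose that the rule irons out the problem. Every zero of $f$ is a zero of $v$, so $f$ vanishes only at $\pm x_*$. Hence $\mathbf A$ is injective, $f$ is coercive and $\mathbf M\succ0$. Define

$$\Psi(x)=f(0)\int_1^{f(x)/f(0)}\frac{du}{\phi(u)}+\frac12x^\top\mathbf Mx .$$

This function is even, coercive, and continuous with values in $[-\infty,\infty)$. Away from $\pm x_*$ it is $C^1$, with $\nabla\Psi=v/\phi(f/f(0))$, so its only critical point there is $0$. Near the origin, $\Psi(x)=\frac1{2\tau}x^\top\mathbf Hx+o(\|x\|^2)$.

*Suppose $\tau<\Lambda$.* We have $\|\mathbf M\|=1+o(1)$ if $\rho>0$, and $\|\mathbf M\|=O(1)$ if $\rho=0$. By Lemma 10, $\mathbf H$ has two negative eigenvalues. So the open set $\{\Psi<0\}$ contains a small circle centered at $0$. The component $\mathcal Z$ containing this circle is bounded, path-connected and symmetric.

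The minimum of $\Psi$ over the closure of $\mathcal Z$ is attained in $\mathcal Z$, at a nonzero local minimizer of $\Psi$. This point must be $x_*$ or $-x_*$, so by symmetry both lie in $\mathcal Z$. By the same reasoning, $\pm x_*$ are the only global minimizers of $\Psi$.

Choose a real number $\ell$ with $\Psi(x_*)<\ell<\min_{x\perp x_*}\Psi(x)$, and let $\tilde\Psi=(\Psi-\ell)_+^2$. This function is $C^1$ on $\mathbb R^d$, coercive, and zero at $\pm x_*$. Let $m$ be the infimum, over paths from $x_*$ to $-x_*$, of the maximum of $\tilde\Psi$ along the path. Every such path meets $x_*^\perp$, so $m>0$. One of them stays in $\mathcal Z$, so $m<\tilde\Psi(0)$.

The mountain pass theorem [2] states that, for a coercive $C^1$ function on $\mathbb R^d$, such a level is a critical value whenever it exceeds the values at both endpoints. We obtain a zero of $v$ other than $0$ and $\pm x_*$, a contradiction.

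*Suppose $\tau>3$.* The case $\rho=0$ is already covered, so let $\rho>0$. Choose $\tau'>3$ and $q\in(0,\frac12)$ such that $\phi\ge\tau'$ on $[1-2q,1]$. By Lemma 9, (7) and $f(0)\to\frac34$, every $x$ with $\|x\|^2=q$ satisfies

$$\frac{f(x)}{f(0)}\ge(1-o(1))(1-q)^2\ge1-2q .$$

On this sphere, therefore,

$$\Psi(x)\ge q\Big(\frac12-\frac{3}{2\tau'}-o(1)\Big)>0=\Psi(0).$$

So $\Psi$ has a local minimizer in the open ball $\|x\|^2<q$. This ball excludes $\pm x_*$, so the minimizer is the origin. Then $\mathbf H\succeq0$, which contradicts Definition 1. This proves part 2.

For part 3, fix $\tau_0\in(3,\Lambda)$. The first argument applies on a single event to all $\tau\le\tau_0$. The second applies on a single event to all linear profiles with $\tau\ge\tau_0$, since the same $\tau'$ and $q$ serve for all of them. ■
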